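# Looping as Shuffling: Layer Order and Second-Order Transfer under Loop-μP

Claude

*Autonomous unpublished manuscript*

## Abstract

A looped network runs one ordered stack of $L$ layers $N$ times. Loop-μP [1] keeps such a network trainable by multiplying every residual branch by $1/(N\sqrt L)$. We ask whether the network then still depends on the order of its layers, and we find that it barely does, even after training. For nonlinear MLP stacks at infinite width, with or without pre-normalization, permuting the layers after any fixed number of SGD steps changes the hidden state by $O(1/N)$ and the output by only $O(1/N^2)$, uniformly in $L$. To the same accuracy, the stack trains like a single wide block looped $NL$ times. It follows that outputs and tuned losses transfer across loop counts with error $O(N^{-2}+(NL)^{-1})$, and that training has a joint limit in depth and loop count. The output rates in $N$ are sharp. In the linear case, $N$ loops act on the layers exactly as an $N$-way riffle shuffle. This identity reveals a further critical exponent: with loop factor $N^{-\alpha_N}$, a deep linear stack at initialization forgets a reversal of its layers if and only if $\alpha_N>1/3$.

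## 1 Introduction

Looped Transformers gain depth by reusing a stack of layers. Wang et al. [1] showed how to scale them. Their parameterization, Loop-μP, uses the branch multiplier $a/(N\sqrt L)$ and a learning rate independent of $N$. For linear stacks trained with SGD, they take the limits in width, depth and loop count in that order, and they bound the error of the last limit by $O(1/N)$. Their treatment of nonlinear stacks assumes that suitable limits exist uniformly in depth.

A stack is more than a collection of layers, because each layer reads what the earlier ones wrote. Once the stack is looped, however, every layer runs both before and after every other layer. We ask how much of the order survives.

The usual Lie–Trotter estimate does not settle this question. The multipliers in one loop add up to $a\sqrt L/N$, so that estimate deteriorates with depth. Moreover, training might teach each layer to rely on its position.

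We answer the question by treating the execution order as a variable. Each layer is assigned a probability vector that records when it runs, and we study how the whole training process depends on these vectors. In a looped stack, each vector deviates from uniform by $1/N$ in a weak norm, and the deviations sum to zero over the layers. The first-order effect therefore cancels. Our main estimate bounds the second-order effect uniformly in depth (Theorem 1).

This estimate has three consequences (Corollary 2). A trained stack can be reordered at a cost of $O(N^{-2})$ in its output. The loop limit is approached at the rate $N^{-2}+(NL)^{-1}$. Finally, the loop-depth limit exists for nonlinear MLP branches, along every path $L,N\to\infty$ and with no closure assumption.

We then solve the linear case exactly. Its coefficients are riffle-shuffle probabilities, which show that the rates are sharp (Theorem 3) and locate the exponent at which the order stops mattering (Theorem 4).

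## 2 Related Work

**Scaling limits of looped and deep networks.** The closest work is [1], which also observes that its linear loop-depth limit has the form of a single-matrix model. Its error estimates are first order in $1/N$, and it does not compare layer orders. DeepLoop [2] gives a first-order stability bound for post-normalized loops.

For untied networks, Depth-μP [3] uses the multiplier $L^{-1/2}$, and Zhang and Hayou [4] prove that its width and depth limits commute during training in the linear case. Under the multiplier $1/L$, Chizat [5] shows that depth acts as hidden width, and Chaintron, Chizat and Maass [6] obtain a joint limit for nonlinear two-matrix blocks. They conjecture that one of their hidden-state error terms is squared in the output, which resembles the effect we prove along the loop axis. We describe the width limit by covariance and response kernels, as in dynamical mean-field theory [7], and justify it with Tensor Programs [8].

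**Layer order and splitting.** Reordering has been tested empirically in residual networks [9] and Transformers [10], and Takase and Kiyono [11] compare cyclic and grouped weight sharing. Lu et al. [12] interpret Transformer sublayers as a Lie–Trotter splitting. Anshelevich and Pritchett [13] show that most orderings of a Trotter product of two fixed matrices have nearly the same value. Childs, Ostrander and Su [14] cancel the leading Trotter error by averaging over random orderings. Our cancellation is of the same kind, but it holds for a single fixed order and persists through training.

**Shuffles and signatures.** Bayer and Diaconis [15] computed the law of an $N$-way riffle shuffle of $k$ cards and showed that it mixes at $N\asymp k^{3/2}$. The appearance of descents in expansions of ordered exponentials is classical [16]. The path coefficients in Section 4 form a discrete signature, whose connection to wide residual networks is due to Cirone, Lemercier and Salvi [17].

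## 3 Layer Order in a Looped Stack

### 3.1 Setup

**Model.** We use the two-matrix MLP branch of a Transformer. At width $n$, layer $l$ computes
$$F_l(x)=B_l^{\mathsf T}\phi\big(\varrho(\langle x,x\rangle)A_lx\big),\qquad \langle x,y\rangle=x^{\mathsf T}y/n,$$
with $A_l,B_l\in\mathbb R^{n\times n}$. We take either $\varrho\equiv1$ or the RMSNorm factor $\varrho(s)=(s+\varepsilon_0)^{-1/2}$ with $\varepsilon_0>0$. The activation $\phi$ is smooth, and each of its derivatives of positive order is bounded. Examples are SiLU, GELU, tanh and the identity.

**Definition 1 (Schedule).** A schedule with $M$ slots is an array $w\in[0,\infty)^{L\times M}$ whose rows $w_l$ each sum to one. For a constant $a>0$ and an input $\zeta\in\mathbb R^{d_{\rm in}}$, it defines the network
$$x^0=U\zeta,\qquad x^i=x^{i-1}+\frac a{\sqrt L}\sum_{l=1}^Lw_{li}F_l(x^{i-1}),\qquad f=\langle v,x^M\rangle. \tag{1}$$

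We use three kinds of schedule.

- A *looped* schedule has $M=NL$ and an order $\tau\in S_L$. Layer $\tau(j)$ has weight $1/N$ in the slots $j,\,j+L,\dots,\,j+(N-1)L$. This is Loop-μP.
- A *parallel* schedule has every row equal to one vector $\nu$. It loops a single block of hidden width $Ln$.
- A *grouped* schedule runs each layer $N$ times in succession, with weight $1/N$, before moving to the next.

**Initialization and limits.** The entries of $A_l,B_l$ are $\mathcal N(0,1/n)$ and those of $U,v$ are $\mathcal N(0,1)$, all independent. Schedules are deterministic. We always take $n\to\infty$ first, and outputs and inner products in our statements denote their deterministic width limits.

**Training.** As in [1], we train $\theta=(A_l,B_l)_{l\le L}$ and freeze $U,v$.

**Definition 2 (Routine).** A routine consists of $T$ evaluations with inputs $\zeta_1,\dots,\zeta_T$. Evaluation $t$ has its own schedule and uses the parameters
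$$\theta_t=\theta_{\rm init}-\sum_{s<t}d_{ts}(f_1,\dots,f_{t-1})\,\nabla_\theta f_s,$$
where $\nabla_\theta f_s$ is the gradient of evaluation $s$ at $\theta_s$. For some $b_0$, we require $|\zeta_t|\le b_0$, $|d_{ts}(0)|\le b_0$, and
$$|d_{ts}(f)-d_{ts}(f')|\le b_0(1+|f|+|f'|)^{b_0}|f-f'|.$$

SGD corresponds to the controls $d_{ts}=\eta\,\ell_s'(f_s)$. Other controls give minibatches, momentum and test evaluations. Constants $C$ depend only on $T,b_0,a,\phi,\varrho$. They never depend on $L$, $M$, $N$ or the schedules.

### 3.2 Comparison with one wide block

We measure differences between schedules by the discrepancy
$$\|\sigma\|_*=\max_I\Big|\sum_{i\in I}\sigma_i\Big|,$$
where $I$ ranges over intervals of slots. We write $\bar w=L^{-1}\sum_lw_l$.

**Theorem 1 (Second-order comparison).** Run a routine with $L$ layers and arbitrary schedules $w^1,\dots,w^T$. Run it again with $L'$ layers and parallel schedules $\nu^1,\dots,\nu^T$, with $M$ slots throughout. Set
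$$\Delta=\sum_{t=1}^T\Big(\|\bar w^t-\nu^t\|_*+\frac1L\sum_{l=1}^L\|w^t_l-\nu^t\|_*^2\Big)+\Big|\frac1L-\frac1{L'}\Big|.$$
Then every output $f_t$ and every inner product $\langle x_t^M,x_s^M\rangle$ differs between the two runs by at most $C\Delta$.

The average row enters linearly, whereas the individual rows enter quadratically. For a looped schedule, the average row is exactly uniform and each row is within $1/N$ of it.

### 3.3 Reordering and transfer across loop counts

Let $f_{L,N}$ denote any output of a routine that is run with one looped schedule.

**Corollary 2.** Under Loop-μP, the following hold.

1. Choose any order for each evaluation. Every output is within $CN^{-2}$ of its value under the uniform parallel schedule with $NL$ slots. In particular, reordering the layers after training changes the output by at most $CN^{-2}$, and it changes the final state by at most $CN^{-1}$ in RMS norm.
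2. For all $N'\ge N$,
$$|f_{L,N}-f_{L,N'}|\le C\Big(\frac1{N^2}+\frac1{NL}\Big).$$
3. There is a number $f_\infty$ such that $|f_{L,N}-f_\infty|\le C(N^{-2}+L^{-1})$ for all $L,N$.

Part 2 is uniform over bounded sets of learning rates. Consider a validation loss that is a locally Lipschitz function of finitely many outputs. A learning rate that minimizes it over such a set at $N$ loops is then within $O(N^{-2}+(NL)^{-1})$ of the best loss at every larger loop count. The same bound limits what additional loops can gain within a fixed training horizon.

## 4 Sharpness and the Shuffle Threshold

In this section, $\varrho\equiv1$ and $|\zeta|=1$. We write $w^{\rm rev}$ for the schedule $w$ with its layer order reversed, and $x^w$ for the final state at initialization.

### 4.1 Looping is a riffle shuffle

For the identity activation, set $W_l=B_l^{\mathsf T}A_l$ and $u=U\zeta$. Expanding (1) gives
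$$x^w=\sum_{k\ge0}\Big(\frac a{\sqrt L}\Big)^k\sum_{\mathbf l\in[L]^k}\pi_w(\mathbf l)\,W_{l_k}\cdots W_{l_1}u,\qquad \pi_w(\mathbf l)=\sum_{i_1<\dots<i_k}w_{l_1i_1}\cdots w_{l_ki_k}. \tag{2}$$

Take the looped schedule in the order $1,\dots,L$, and let $D$ count the strict ascents $l_j<l_{j+1}$. A path through the layers $\mathbf l$ must move to a later loop at each of the other $k-1-D$ positions. Counting the admissible nondecreasing sequences of loop indices gives
$$\pi_w(\mathbf l)=\frac1{N^k}\binom{N+D}k. \tag{3}$$
This is the probability that an $N$-way riffle shuffle of $k$ cards produces a given permutation with $k-D$ rising sequences [15].

### 4.2 The rates are attained

**Theorem 3 (Sharpness).** Let $w$ be a looped schedule.

1. Suppose $\phi(z)-bz$ is even, as for SiLU and GELU with $b=1/2$. Then
$$\|x^w-x^{w^{\rm rev}}\|_{\rm rms}^2\ge(ab)^4(1-1/L)\,N^{-2}.$$
For a grouped schedule, the same bound holds without the factor $N^{-2}$.
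2. Let $\phi$ be the identity. One step with constant control $d$ under $w$, followed by evaluation on the same input under $w'$, gives an output of the form $-d\,\mathcal K(w,w')$. We have
$$\mathcal K(w,w)-\mathcal K(w,w^{\rm rev})\ge2a^4(1-1/L)\,N^{-2}$$
and, uniformly in $L$ and $N$,
$$\mathcal K(w,w)=c_0\Big(1-\frac{a^2}{NL}\Big)+\frac{c_2}{N^2}+O\Big(\frac1{N^3}+\frac1{N^2L^2}\Big),$$
where
$$c_0=\sum_{k\ge1}\frac{2k\,a^{2k}}{k!^2},\qquad c_2=\sum_{k\ge2}\frac{k^3(k+1)\,a^{2k}}{6\,k!^2}.$$

Thus the two exponents in Corollary 2(1) are optimal, and neither term in Corollary 2(2) can be removed. The grouped schedule has the same multiplier and cost as the looped one, yet it never forgets its order. The forgetting therefore depends on interleaving the layers.

### 4.3 A threshold at exponent 1/3

We now allow the multiplier $aN^{-\alpha_N}L^{-1/2}$. When $\alpha_N<1$, typical paths in (2) have length about $aN^{1-\alpha_N}$, while an $N$-way shuffle mixes about $N^{2/3}$ cards. The two scales meet at $\alpha_N=1/3$.

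**Theorem 4 (Shuffle threshold).** Let $\phi$ be the identity and let $w$ be looped. As $n\to\infty$, then $L\to\infty$, then $N\to\infty$,
$$\cos\big(x^w,x^{w^{\rm rev}}\big)\longrightarrow\begin{cases}1,&\alpha_N>1/3,\\ e^{-a^3/6},&\alpha_N=1/3,\\ 0,&\alpha_N<1/3.\end{cases}$$

## 5 Conclusion

Under Loop-μP, a stack of distinct layers trains like one wide looped block, up to an output error of order $N^{-2}$ at every depth. This makes the trained stack insensitive to its layer order and makes transfer across loop counts second order in deep stacks. In the linear model, the mechanism is exactly a riffle shuffle, and it acts well beyond the stable range $\alpha_N\ge1$. Appendix A describes what our results leave open.

---

**Guide to the appendix.** Appendix A states the limitations, and Appendix B collects the tools. Appendix C proves Theorem 1 and Corollary 2. Appendix D proves Theorems 3 and 4.

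## A Limitations

We take the width to infinity first and fix the training horizon. Our constants can grow very quickly with that horizon, so the theorems do not exclude specialization to layer position during long training. The proofs use two-matrix branches and do not cover the nonlinear single-matrix branch of [1], attention, or Adam. Orders may not depend on the sampled weights. Output sharpness and the threshold are proved for linear networks, and we do not claim that the $1/L$ term in Corollary 2(3) is sharp. We report no experiments.

## B Notation and Mathematical Tools

We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. For a matrix, $|X|_\infty$ is the largest absolute entry and $|X|_1$ is the sum of the absolute entries.

**Lemma 5 (Master Theorem [8]).** Consider a fixed finite computation that starts from independent standard Gaussian vectors and independent matrices with i.i.d. $\mathcal N(0,1/n)$ entries. It may multiply by these matrices and their transposes, take coordinate averages, and apply coordinatewise pseudo-Lipschitz functions of earlier vectors and averages. Each vector $g$ has a representative random variable $Z^g$, and coordinate averages converge almost surely to the corresponding expectations. Coordinatewise functions act on representatives, with averages replaced by their limits. Matrix products are represented by
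$$Z^{Wg}=\hat Z^{Wg}+\sum_yZ^y\,\mathbb E\frac{\partial Z^g}{\partial\hat Z^{W^{\mathsf T}y}},$$
where the sum runs over the earlier products $W^{\mathsf T}y$ and the derivatives are symbolic. The hatted variables are centered and jointly Gaussian, with $\mathbb E[\hat Z^{Wg}\hat Z^{Wg'}]=\mathbb E[Z^gZ^{g'}]$. The families belonging to different matrices are independent of each other and of the initial vectors. Here $W$ and $W^{\mathsf T}$ count as different matrices.

We also use Gaussian interpolation. If a centered Gaussian vector $G$ has covariance $\Sigma_s$ affine in $s$, and $F$ is smooth with polynomially bounded derivatives, then
$$\frac{d}{ds}\mathbb EF(G)=\frac12\sum_{\alpha,\beta}\dot\Sigma_{\alpha\beta}\,\mathbb E\,\partial_\alpha\partial_\beta F(G). \tag{B1}$$

**Box norms.** Our index set will be a union of ordered segments called *sweeps*. An interval always lies within one sweep, and $\|\cdot\|_*$ is the maximum over all such intervals. A *box* is a product of intervals. For an array $F$ of random variables, define
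$$[F]_p=\inf\Big\{\sum_j\|c_j\|_p:\ F=\sum_jc_j1_{\mathcal B_j},\ \text{each }\mathcal B_j\text{ a box}\Big\}.$$
We omit $p$ for deterministic arrays. Adding a dummy index from one sweep, identifying two indices, or reversing a sweep does not increase this norm.

Intersections of boxes are boxes, so Hölder's inequality gives
$$[FF']_p\le[F]_{2p}[F']_{2p}. \tag{B2}$$
On a single sweep, with $\alpha^+$ the successor of $\alpha$, telescoping gives
$$[F]_p\le\|F_{\rm first}\|_p+\sum_\alpha\|F_{\alpha^+}-F_\alpha\|_p\le2[F]_p. \tag{B3}$$
Hence Lipschitz functions preserve boundedness of the box norm for arrays with one index. Finally, summing one box at a time gives
$$\Big|\mathbb E\sum_{\beta_1,\dots,\beta_k}\sigma^1_{\beta_1}\cdots\sigma^k_{\beta_k}F_{\beta_1\dots\beta_k}\Big|\le[F]_1\prod_j\|\sigma^j\|_* \tag{B4}$$
for deterministic vectors $\sigma^j$.

## C Proofs for the Nonlinear Comparison

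We absorb $a$ into $\phi$ and set $\epsilon=L^{-1/2}$ and $\kappa=2\varrho'/\varrho$. Both $\varrho$ and $\kappa$ are bounded and Lipschitz on $[0,\infty)$.

### C.1 SGD training dynamics

**Indices.** We add slots $0$ and $M+1$ of weight zero. An index is a triple $\alpha=(t,\pm,i)$, whose sign is its *direction*, forward or backward. Fixing $t$ and the direction gives a sweep. We order indices by execution: evaluation $t$ runs forward through $i=0,\dots,M+1$ and then backward through $i=M+1,\dots,0$. We use the following notation.

- The *partner* $\bar\alpha$ has the same evaluation and slot as $\alpha$, and the opposite direction.
- $\beta\prec\alpha$ means that $\beta$ precedes $\alpha$ in the same sweep. We set $\Gamma_{\alpha\beta}=1_{\beta\prec\alpha}$.
- $\beta\lhd\alpha$ means that $\beta$ lies in an earlier sweep of the opposite direction.
- $w_{l\alpha}=w^t_{li}$. We set $d_{\alpha\beta}=d_{ts}$ when $\beta$ belongs to an earlier evaluation $s$, and $d_{\alpha\beta}=0$ otherwise.

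Set $z_{(t,+,i)}=x_t^{i-1}$ and $z_{(t,-,i)}=n\nabla_{x_t^i}f_t$, except that $z_\alpha=0$ at the first index of each sweep. At that first index, let $z^0_\alpha$ be $U\zeta_t$ for a forward sweep and $v$ for a backward sweep. Elsewhere let $z_\alpha^0=0$. Then $f_t=\langle z_{(t,+,M+1)},z_{(t,-,M)}\rangle$.

**One layer.** A weight vector $\omega$ is *admissible* if it is nonnegative, has mass one on each sweep, and satisfies $\omega_\alpha=\omega_{\bar\alpha}$. Fix such a vector, a number $\epsilon\in[-1,1]$, a positive semidefinite matrix $\Sigma$, and a matrix $K$.

Let $G$ be centered Gaussian, with covariance $\Sigma_{\alpha\beta}$ for equal directions and zero for opposite directions. Write $\varrho_\alpha=\varrho(\Sigma_{\alpha\alpha})$, $\kappa_\alpha=\kappa(\Sigma_{\alpha\alpha})$ and $\partial_\gamma=\partial/\partial G_\gamma$. Define, one sweep at a time,
$$H_\alpha=G_\alpha+\epsilon Y_\alpha,\qquad Y_\alpha=\sum_{\beta\lhd\alpha}\omega_\beta K_{\alpha\beta}P_\beta,\qquad P_\alpha=\begin{cases}\phi(\varrho_\alpha H_\alpha),&\alpha\text{ forward},\\ \varrho_{\bar\alpha}\phi'(\varrho_{\bar\alpha}H_{\bar\alpha})H_\alpha,&\alpha\text{ backward}.\end{cases} \tag{C1}$$
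The layer contributes two matrices, which are functions of $(\omega,\epsilon;\Sigma,K)$:
$$\begin{aligned}\mathsf Q_{\beta\gamma}&=\omega_\beta\omega_\gamma\,\mathbb E[P_\beta P_\gamma]&&\text{for equal directions},\\ \mathsf S_{\beta\gamma}&=\epsilon^{-1}\omega_\beta\,\mathbb E\big[\partial_\gamma P_\beta+1_{\gamma=\bar\beta}\,\kappa_\gamma H_\gamma P_\beta\big]&&\text{for }\gamma\lhd\beta.\end{aligned} \tag{C2}$$
Their other entries are zero.

**Lemma 6 (Width limit).** Let $Z_\alpha$ and $Z^0_\alpha$ represent $z_\alpha$ and $z^0_\alpha$, and let $\Sigma_{\alpha\beta}=\mathbb E[Z_\alpha Z_\beta]$. Then
$$\begin{gathered}Z=\Gamma(Z^0+\Xi+JZ),\qquad R=(I-\Gamma J)^{-1}\Gamma,\qquad\Sigma=R\hat QR^{\mathsf T},\\ (Q,S)=\frac1L\sum_l(\mathsf Q,\mathsf S)(w_l,\epsilon;\Sigma,K).\end{gathered} \tag{C3}$$
Here $\Xi\sim\mathcal N(0,Q)$ is independent of $Z^0$, $\hat Q=\operatorname{Cov}(Z^0)+Q$, and
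$$J_{\beta\gamma}=1_{\gamma\lhd\beta}\big(S_{\beta\gamma}-d_{\beta\gamma}Q_{\beta\bar\gamma}\big),\qquad K_{\beta\gamma}=1_{\gamma\lhd\beta}\big(R_{\beta\gamma}-d_{\beta\gamma}\Sigma_{\beta\bar\gamma}\big). \tag{C4}$$

**Proof.** Write $W^+_{l,t}=A_{l,t}$ and $W^-_{l,t}=B_{l,t}$. For $\alpha=(t,\pm,i)$, set $h_{l\alpha}=W^\pm_{l,t}z_\alpha$. Form $p_{l\alpha}$ from these vectors by the last rule in (C1), using $\langle z_\alpha,z_\alpha\rangle$ in place of $\Sigma_{\alpha\alpha}$. The forward recursion and the chain rule give
$$z_\alpha=\sum_{\beta\prec\alpha}\Big(z^0_\beta+\epsilon\sum_lw_{l\beta}\big[(W^\mp_{l,t})^{\mathsf T}p_{l\beta}+1_{\beta\text{ backward}}\,\kappa_{\bar\beta}\langle h_{l\bar\beta},p_{l\beta}\rangle z_{\bar\beta}\big]\Big),$$
$$\nabla_{W_l^\pm}f_s=\frac\epsilon n\sum_{\gamma=(s,\pm,\cdot)}w_{l\gamma}\,p_{l\bar\gamma}z_\gamma^{\mathsf T}.$$
Substituting the updates yields a computation covered by Lemma 5.

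Let $G_{l\alpha}$ and $\Xi_{l\beta}$ be the hatted variables of $W^\pm_{l,\rm init}z_\alpha$ and $(W^\mp_{l,\rm init})^{\mathsf T}p_{l\beta}$. Set $\Xi_\beta=\epsilon\sum_lw_{l\beta}\Xi_{l\beta}$. We show by induction in execution order that $Z=R(Z^0+\Xi)$, and that $h_l,p_l$ are represented by (C1) with $G=G_l$ and $\omega=w_l$.

Given these facts up to $\beta$, the product $(W^\mp_{l,t})^{\mathsf T}p_{l\beta}$ is represented by
$$\Xi_{l\beta}+\sum_{\gamma\lhd\beta}\Big(\mathbb E[\partial_\gamma P_{l\beta}]-\epsilon\,d_{\beta\gamma}w_{l\gamma}\,\mathbb E[P_{l\beta}P_{l\bar\gamma}]\Big)Z_\gamma.$$
Summing over layers and adding the normalization term gives the recursion for $Z$, with the stated $J$ and $Q$.

Next, $\partial Z_\alpha/\partial\Xi_{l\beta}=\epsilon w_{l\beta}R_{\alpha\beta}$. Thus $h_{l\alpha}$ is represented by
$$G_{l\alpha}+\epsilon\sum_{\beta\lhd\alpha}w_{l\beta}\big(R_{\alpha\beta}-d_{\alpha\beta}\Sigma_{\alpha\bar\beta}\big)P_{l\beta},$$
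which is (C1). This closes the induction, and the formula for $\Sigma$ follows. ∎

The matrices $\Gamma,J,R$ are strictly lower triangular, and
$$R=\Gamma+\Gamma JR=\Gamma+RJ\Gamma. \tag{C5}$$

### C.2 Estimates for one layer

The next lemma gives stability in the kernels and second-order smoothness in the schedule.

**Lemma 7.** Suppose the entries of $\Sigma,K,\Sigma',K'$ are bounded by $b_1$. The following hold for admissible $\omega$ and $|\epsilon|,|\epsilon'|\le1$, with constants that may also depend on $b_1$.

1. For $1\le p<\infty$,
$$\|H_\alpha\|_p+\|P_\alpha\|_p+\sum_\gamma\|\partial_\gamma P_\alpha\|_p\le C_p.$$
This uses only the entries with indices up to $\alpha$.
2. Let $\mathsf Q',\mathsf S'$ be computed from $(\omega,\epsilon;\Sigma',K')$. Suppose $e_\beta$ bounds every entry of $\Sigma-\Sigma'$ and $K-K'$ whose indices are at most $\beta$. Then
$$|\mathsf Q_{\beta\gamma}-\mathsf Q'_{\beta\gamma}|\le C\omega_\beta\omega_\gamma\,e_{\max(\beta,\gamma)},\qquad\sum_\gamma|\mathsf S_{\beta\gamma}-\mathsf S'_{\beta\gamma}|\le C\omega_\beta e_\beta.$$
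3. Suppose also that $[\Sigma],[K],[G]_2\le b_1$. Let $\Psi(\omega,\epsilon)$ be the sum of $\mathsf Q$, or of $\mathsf S$, over a box. Then
$$|D_\omega\Psi[\sigma]|\le C\|\sigma\|_*,\qquad|D_\omega^2\Psi[\sigma,\sigma]|\le C\|\sigma\|_*^2,$$
$$|\Psi(\omega,\epsilon)-\Psi(\omega,\epsilon')|\le C|\epsilon^2-\epsilon'^2|.$$

**Proof.** *Parity.* Change the sign of $\epsilon$ and of every backward $G_\alpha$. This preserves the law of $G$. By induction in (C1), it fixes the forward $H_\alpha,P_\alpha$ and negates the backward ones. Hence $\mathsf Q$ is even in $\epsilon$, and the expectation $m(\epsilon)$ in the definition of $\mathsf S$ is odd. We may therefore write
$$\epsilon^{-1}m(\epsilon)=\int_0^1m'(s\epsilon)\,ds. \tag{C6}$$
This defines $\mathsf S$ at $\epsilon=0$ and shows that it is even. In all estimates below, we use (C6) to replace the factor $\epsilon^{-1}$ by one derivative.

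*Form of the derivatives.* Regard $G,K,\varrho_\gamma,\kappa_\gamma,\omega,\epsilon$ as independent variables. Call
$$\sum_{\beta_1,\dots,\beta_k}\omega_{\beta_1}\cdots\omega_{\beta_k}\,\Pi,\qquad k\ge0,$$
a *term* if each $\beta_j$ runs through one sweep and $\Pi$ is a product of factors
$$\epsilon,\quad K_{\gamma\gamma'},\quad\varrho_\gamma,\quad\kappa_\gamma,\quad H_\gamma,\quad\phi^{(j)}(\varrho_\gamma H_\gamma).$$
The indices $\gamma,\gamma'$ are free indices, summation indices, or partners of these. Each $H_\alpha$ and $P_\alpha$ is a term.

By (C1), differentiating $H_\gamma$ produces $\dot G_\gamma$ and weighted sums over strictly earlier sweeps, each with a new summation index. This recursion has depth at most $2T$. Consequently, a mixed directional derivative of a fixed term, of order at most four, is a sum of at most $C$ expressions of the same form, each with at most $C$ indices and factors. The directions enter each expression as follows.

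- Each direction $\dot\omega$ replaces $\omega$ at exactly one summation index. Two such directions occupy different indices.
- Each direction $\dot G,\dot K,\dot\varrho$ or $\dot\kappa$ supplies exactly one additional factor.

*Parts 1 and 2.* Minkowski's and Hölder's inequalities bound every moment of $H_\alpha$ and $P_\alpha$ by induction over sweeps. They then bound every moment of every term, because $\omega$ has mass one on each sweep.

A derivative $\partial_\gamma$ supplies a factor $1_{\gamma=\gamma'}$, whose sum over $\gamma$ is one. Hence the $L^p$ norms of the mixed derivatives remain bounded after summation over all their $G$-indices. This proves part 1.

For part 2, interpolate linearly between $(\Sigma',K')$ and $(\Sigma,K)$. The variable $P_\beta$ involves only indices up to $\beta$. At those indices, the changes in $K,\varrho,\kappa$ supply factors bounded by $Ce_\beta$. The change in the law of $G$ is controlled by (B1) and the summed derivative bounds. Applying this to (C2), with the outer weights held fixed, gives both inequalities.

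*Part 3.* By (B3) and Gaussianity, $[G]_p\le C_p$. Decomposing $K$ into boxes and using part 1 gives $[Y]_p\le C_p$, so $[H]_p\le C_p$. The diagonal of $\Sigma$ has bounded box norm, and hence so do $\varrho_\gamma$ and $\kappa_\gamma$. By (B2) and (B3), so does each array $\phi^{(j)}(\varrho_\gamma H_\gamma)$. Every product $\Pi$ therefore has bounded box norm.

Restricting the sum in $\Psi$ to $I\times I'$ inserts only interval indicators. Also, $\sum_{\gamma\in I'}\partial_\gamma$ is the derivative in the direction $\dot G=1_{I'}$, which has box norm one. We can thus apply (B4) to every expression in a derivative of $\Psi$. Each weight $\omega$ contributes at most one, and each direction $\sigma$ contributes $\|\sigma\|_*$. This proves the first two bounds and gives $|\partial_\epsilon^2\Psi|\le C$. Evenness then yields $|\partial_\epsilon\Psi|\le C|\epsilon|$, which proves the last bound. ∎

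### C.3 Bounds that are uniform over schedules

**Lemma 8.** For all depths and schedules, the controls and the entries of $\Sigma,R,K$ are bounded by $C$, and
$$\sum_\gamma\big(|Q_{\beta\gamma}|+|J_{\beta\gamma}|\big)\le C\bar w_\beta. \tag{C7}$$
Moreover, $\Sigma$, $K$, and every row and column of $R$ have box norm at most $C$. If all schedules are parallel, then also $[G]_2\le C$.

**Proof.** *Entries.* We induct over sweeps. Suppose the entries belonging to earlier sweeps are bounded. Earlier outputs are among those entries, so the current controls are bounded. For $\alpha$ in the current sweep, set
$$u_\alpha=1+\|Z_\alpha\|_2+\max_\beta|R_{\alpha\beta}|.$$
Then $|K_{\alpha\beta}|\le Cu_\alpha$. Lemma 7(1), applied to the earlier sweeps, gives for each layer
$$\|G_\alpha\|_p+\|Y_\alpha\|_p+\sum_\gamma\|\partial_\gamma Y_\alpha\|_p+\|P_\alpha\|_p\le C_pu_\alpha.$$

We claim that $\sum_\gamma|\mathsf S_{\alpha\gamma}|\le C\omega_\alpha u_\alpha$. For forward $\alpha$ and $\gamma\lhd\alpha$, this follows from
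$$\partial_\gamma P_\alpha=\epsilon\varrho_\alpha\phi'(\varrho_\alpha H_\alpha)\,\partial_\gamma Y_\alpha.$$
For backward $\alpha$, abbreviate $\varrho=\varrho_{\bar\alpha}$ and $\kappa=\kappa_{\bar\alpha}$. The bracket in (C2) equals
$$\epsilon\varrho\,\phi'(\varrho H_{\bar\alpha})\,\partial_\gamma Y_\alpha+\epsilon\varrho^2\phi''(\varrho H_{\bar\alpha})H_\alpha\,\partial_\gamma Y_{\bar\alpha}+1_{\gamma=\bar\alpha}\,\psi(H_{\bar\alpha})H_\alpha,$$
where $\psi(h)=\varrho^2\phi''(\varrho h)+\kappa\varrho h\,\phi'(\varrho h)$. The first two terms have total $L^1$ norm at most $C\epsilon u_\alpha$ after summation over $\gamma$. Since $|\psi(h)|+|\psi'(h)|\le C(1+|h|)$, the last term differs from $\psi(G_{\bar\alpha})G_\alpha$ by at most $C\epsilon u_\alpha$ in $L^1$. That product has mean zero by independence, which proves the claim.

The other part of $J_{\alpha\gamma}$ pairs $P_\alpha$ with an earlier evaluation. Hence $\sum_\gamma|J_{\alpha\gamma}|\le C\bar w_\alpha u_\alpha$. Jensen's inequality also gives
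$$\Big\|\sum_{\beta\prec\alpha}\Xi_\beta\Big\|_2^2=\frac1L\sum_l\Big\|\sum_{\beta\prec\alpha}w_{l\beta}P_{l\beta}\Big\|_2^2\le C\sum_{\beta\prec\alpha}\bar w_\beta u_\beta^2.$$
Since $J$ reads only earlier sweeps, (C3) and (C5) yield
$$u_\alpha^2\le C+C\sum_{\beta\prec\alpha}\bar w_\beta u_\beta^2.$$
The discrete Gronwall inequality bounds $u_\alpha$. This completes the induction and gives (C7).

*Box norms.* Every row and column of $\Gamma$ is zero or an interval indicator. By (C5), the rows and columns of $R$ have box norm at most $1+|R|_\infty|J|_1$. Furthermore,
$$R-\Gamma=\Gamma(J+JRJ)\Gamma,\qquad\Sigma=\Gamma(I+JR)\hat Q(I+JR)^{\mathsf T}\Gamma^{\mathsf T}.$$
Both middle factors have bounded $|\cdot|_1$, because $|JRX|_1\le|J|_1|R|_\infty|X|_1$. Thus $[R-\Gamma]+[\Sigma]\le C$. The matrix $\Gamma$ vanishes between different sweeps, and $d$ is constant on each pair of sweeps. Hence (C4) gives $[K]\le C$.

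For parallel schedules, $Q_{\alpha\alpha}\le C\nu_\alpha^2$. Therefore
$$\|G_{\alpha^+}-G_\alpha\|_2=\|Z_{\alpha^+}-Z_\alpha\|_2\le\|Z^0_\alpha\|_2+C\nu_\alpha,$$
and (B3) gives $[G]_2\le C$. ∎

### C.4 Comparison of schedules

**Proof of Theorem 1.** We mark the quantities of the parallel run with primes. Let $e_\alpha$ be the largest absolute entry of $\Sigma-\Sigma'$ or $R-R'$ whose indices are at most $\alpha$. Set
$$\delta_\alpha=\Delta+\sum_{\beta<\alpha}\bar w_\beta e_\beta.$$
Earlier outputs are entries of $\Sigma$, so $|d_{\alpha\gamma}-d'_{\alpha\gamma}|\le Ce_\alpha$. By (C4), the entries of $K-K'$ with indices at most $\alpha$ are also bounded by $Ce_\alpha$.

*Box sums.* Fix a box $\mathcal B$ whose indices all precede $\alpha$, and write $X(\mathcal B)$ for the sum of $X$ over it. In the formula (C3) for $Q(\mathcal B)$ or $S(\mathcal B)$, replace $(\Sigma,K)$ by $(\Sigma',K')$. By Lemma 7(2), this costs at most $C\sum_{\beta<\alpha}\bar w_\beta e_\beta$.

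Lemma 8 shows that the primed kernels satisfy the hypotheses of Lemma 7(3). Admissible weights form a convex set, so Taylor's theorem at $\nu$ gives
$$\frac1L\sum_l\Psi(w_l,\epsilon)=\Psi(\nu,\epsilon)+D_\omega\Psi(\nu,\epsilon)[\bar w-\nu]+O\Big(\frac1L\sum_l\|w_l-\nu\|_*^2\Big).$$
The linear term involves only $\bar w$ because every layer has the same function $\Psi$. The right side is within $C\Delta$ of $\Psi(\nu,\epsilon')$, which is the box sum of the parallel run. Hence
$$|(Q-Q')(\mathcal B)|+|(S-S')(\mathcal B)|\le C\delta_\alpha. \tag{C8}$$

The same bound holds for $J-J'$. Indeed, the controls are constant on $\mathcal B$. Whenever they can be nonzero, replacing $\gamma$ by $\bar\gamma$ maps $\mathcal B$ to another box preceding $\alpha$. By (C7), the change in the controls costs at most $C\sum_{\beta<\alpha}\bar w_\beta e_\beta$.

*From box sums to entries.* By (C5) and (C3),
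$$R-R'=R(J-J')R',$$
$$\Sigma-\Sigma'=(R-R')\hat QR^{\mathsf T}+R'(Q-Q')R^{\mathsf T}+R'\hat Q'(R-R')^{\mathsf T}.$$
Consider an entry whose indices are at most $\alpha$. Strict triangularity restricts all inner indices to those preceding $\alpha$. Decompose the relevant rows and columns of $R,R'$ into intervals using Lemma 8, and truncate these intervals before $\alpha$. The box-sum estimates then bound the entries of $R-R'$ and $R'(Q-Q')R^{\mathsf T}$ by $C\delta_\alpha$. The other two terms obey the same bound because $|\hat Q|_1,|\hat Q'|_1\le C$.

We have shown that
$$e_\alpha\le C\Delta+C\sum_{\beta<\alpha}\bar w_\beta e_\beta.$$
The weights $\bar w_\beta$ sum to $2T$, so Gronwall's inequality gives $e_\alpha\le C\Delta$. The outputs and the inner products of final states are entries of $\Sigma$. ∎

**Proof of Corollary 2.** Let $\nu$ be uniform on $M$ slots. A vector with weight $1/q$ on each of $q$ slots spaced $M/q$ apart is within $1/q$ of $\nu$ in discrepancy.

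For part 1, take $M=NL$ and $L'=L$. Then $\bar w^t=\nu$ and $\|w_l^t-\nu\|_*\le1/N$, so $\Delta\le TN^{-2}$. To compare final states, append two evaluations with the same input and parameters but different orders. Their states coincide in the parallel run. Their squared distance is a combination of three inner products, so it is at most $CN^{-2}$.

For parts 2 and 3, let $N'\ge N$ and $L'\ge L$. Inserting slots of weight zero does not change a network, so we spread both looped schedules evenly over $M=NLN'L'$ slots. The first schedule then has $\|w_l-\nu\|_*\le1/N$ and $\|\bar w-\nu\|_*\le1/(NL)$, and likewise for the second. Comparing both runs with the parallel run at depth $L'$ gives
$$|f_{L,N}-f_{L',N'}|\le C\Big(\frac1{N^2}+\frac1{NL}+\frac1L-\frac1{L'}\Big).$$
Taking $L'=L$ proves part 2, and the Cauchy criterion proves part 3. ∎

## D Proofs for Sharpness and the Shuffle Threshold

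We restore the constant $a$. By relabeling, $w$ runs the layers in the order $1,\dots,L$. For $l\ne m$, (3) gives
$$|\pi_w(l,m)-\pi_{w^{\rm rev}}(l,m)|=1/N. \tag{D1}$$
For a grouped schedule, this difference is one.

### D.1 Exact linear formulas

We use the lemma "Width limit of the shared computation" of [1]. It applies to fixed computations built from independent Gaussian matrices, their transposes, linear combinations, inner products and rank-one maps. Their inner products converge to those in a Hilbert space $\mathcal H_u\oplus\mathcal H_v$, where $u\in\mathcal H_u$ and $v\in\mathcal H_v$. Every initial matrix and its transpose preserve both summands. Distinct products of untransposed matrices applied to $u$ are orthonormal, and so are distinct products of transposed matrices applied to $v$. We apply this to the $2L$ matrices $A_l,B_l^{\mathsf T}$.

**Lemma 9.** Let $\phi$ be the identity, and let $\mathbb E_k$ average over uniform $\mathbf l\in[L]^k$. For any schedules $w,w'$,
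$$\langle x^w,x^{w'}\rangle=\sum_{k\ge0}a^{2k}\,\mathbb E_k[\pi_w\pi_{w'}],\qquad\mathcal K(w,w')=\sum_{k\ge1}2k\,a^{2k}\,\mathbb E_k[\pi_w\pi_{w'}].$$

**Proof.** The first identity follows from (2) and orthonormality.

For the second, we use the two-source argument of [1]. Every first-step update of $A_l$ or $B_l^{\mathsf T}$ maps $\mathcal H_u$ into $\mathcal H_v$ and vanishes on $\mathcal H_v$. Products containing two updates therefore vanish, and products containing none contribute nothing to the output. The output is thus exactly $-d$ times the Frobenius inner product of the initial gradients under $w$ and $w'$.

The gradient of the monomial $\langle v,W_{l_k}\cdots W_{l_1}u\rangle$ has $2k$ rank-one summands, one for each matrix occurrence. The differentiated matrix, its prefix and its suffix determine both the monomial and the occurrence. These summands are therefore orthonormal over all monomials and occurrences, which proves the formula. ∎

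For a looped schedule, define
$$\Lambda_k=k!\,\pi_w(\mathbf l)=\prod_{j=0}^{k-1}\Big(1+\frac{D-j}N\Big),\qquad X_k=D-\frac{k-1}2,$$
with $\Lambda_0=1$ and $X_0=0$. Since $D\le k-1$,
$$0\le\Lambda_k\le\prod_{j=0}^{k-1}(1+j/N)\le k!. \tag{D2}$$

**Proof of Theorem 3.** *Part 1.* Run the forward computations under $w$ and $w^{\rm rev}$ with the same initial weights. No matrix is used together with its transpose, so Lemma 5 has no correction terms.

For real coefficients $c$ on the forward slots $1,\dots,M+1$ of these two evaluations, put
$$V(c)=\Big\|\sum_\alpha c_\alpha Z_\alpha\Big\|_2^2,\qquad(T_lc)_\beta=w_{l\beta}\sum_{\alpha:\,\beta\prec\alpha}c_\alpha.$$
Independence of the Gaussian families gives
$$V(c)=\Big(\sum_\alpha c_\alpha\Big)^2+\frac{a^2}L\sum_l\Big\|\sum_\beta(T_lc)_\beta\,\phi(G_\beta)\Big\|_2^2.$$
The linear and even parts of $\phi$ give orthogonal contributions, and $G$ has the same covariance as $Z$. Hence
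$$V(c)\ge\Big(\sum_\alpha c_\alpha\Big)^2+\frac{a^2b^2}L\sum_lV(T_lc).$$
Take $c=1$ at the end of the first evaluation, $c=-1$ at the end of the second, and $c=0$ elsewhere. The entries of $T_lT_mc$ sum to $\pi_w(l,m)-\pi_{w^{\rm rev}}(l,m)$. Iterating the inequality gives
$$V(c)\ge\frac{(ab)^4}{L^2}\sum_{l,m}\big(\pi_w(l,m)-\pi_{w^{\rm rev}}(l,m)\big)^2.$$
Both assertions follow from (D1) and its grouped counterpart.

*Part 2.* Relabeling gives $\mathcal K(w,w)=\mathcal K(w^{\rm rev},w^{\rm rev})$. Thus
$$\mathcal K(w,w)-\mathcal K(w,w^{\rm rev})=\sum_kk\,a^{2k}\,\mathbb E_k(\pi_w-\pi_{w^{\rm rev}})^2.$$
The term $k=2$ gives the lower bound.

For the expansion, write $\mathcal K(w,w)=\sum_k2k\,a^{2k}\,\mathbb E_k[\Lambda_k^2]/k!^2$. By (D2), the terms with $k>\sqrt N$ sum to $O(N^{-3})$. We may therefore assume $k\le\sqrt N$.

Summing (2) over $\mathbf l$ gives $\sum_{\mathbf l}\pi_w(\mathbf l)=\binom{NL}kN^{-k}$. Hence
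$$(\mathbb E_k\Lambda_k)^2=\prod_{j=0}^{k-1}\Big(1-\frac j{NL}\Big)^2=1-\frac{k(k-1)}{NL}+O\Big(\frac{k^4}{N^2L^2}\Big).$$
Also $\Lambda_k=1+kX_k/N+O(k^4/N^2)$.

Each ascent indicator has variance $(1-L^{-2})/4$. Adjacent indicators have covariance
$$\binom L3L^{-3}-\frac{(1-1/L)^2}4=-\frac{1-L^{-2}}{12},$$
and nonadjacent indicators are independent. For $k\ge2$, this gives $\operatorname{Var}D=(k+1)(1-L^{-2})/12$ and
$$\operatorname{Var}\Lambda_k=\frac{k^2(k+1)(1-L^{-2})}{12N^2}+O\Big(\frac{k^6}{N^3}\Big).$$
For $k=1$ the variance is zero. Summing against $2k\,a^{2k}/k!^2$ proves the expansion. ∎

### D.2 The threshold

**Proof of Theorem 4.** Set $a_N=aN^{1-\alpha_N}$ and $m_k=a_N^{2k}/k!^2$. As $L\to\infty$, the letters of $\mathbf l$ become distinct with probability tending to one, so $D$ becomes the ascent count of a uniform permutation. Reversal replaces $D$ by $k-1-D$, giving
$$\Lambda_k^{\rm rev}=\prod_{j=0}^{k-1}\Big(1-\frac{D-j}N\Big).$$
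By Lemma 9 and dominated convergence using (D2), the cosine tends to
$$\frac{\mathbb E[\Lambda_{\mathsf k}\Lambda^{\rm rev}_{\mathsf k}]}{\mathbb E[\Lambda_{\mathsf k}^2]},\qquad\mathbb P(\mathsf k=k)=\frac{m_k}{\sum_jm_j}. \tag{D3}$$
In this limit $\mathbb E\Lambda_k=1$, so the denominator is at least one.

Let $p$ be the Poisson law with mean $a_N$. Then $\mathbb P(\mathsf k=k)=p_k^2/\sum_jp_j^2\le Cp_k$, because $\max_jp_j$ and $\sum_jp_j^2$ are both of order $(1+a_N)^{-1/2}$. Therefore
$$\mathbb E(\mathsf k-a_N)^2\le Ca_N. \tag{D4}$$

The numbers $D-j$ are consecutive integers that include zero. Hence each of $\Lambda_k,\Lambda_k^{\rm rev}$ either vanishes or has only positive factors. We also have
$$\sum_j(D-j)=kX_k,\qquad\sum_j(D-j)^2=\frac{k^3-k}{12}+kX_k^2.$$
The inequality $1+x\le e^x$ now gives
$$\Lambda_k\le e^{kX_k/N},\qquad0\le\Lambda_k\Lambda_k^{\rm rev}\le e^{-(k^3-k)/(12N^2)}. \tag{D5}$$

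*The case $\alpha_N<1/3$.* By (D4), $\mathsf k^3/N^2\to\infty$ in probability. By (D5), the numerator in (D3) tends to zero.

*The case $\alpha_N\ge1/3$.* Now $\mathsf k^3/N^2\to\lambda$ in probability, where $\lambda=a^3$ if $\alpha_N=1/3$ and $\lambda=0$ otherwise. First take deterministic $k=k(N)$ with $k^3/N^2\to\lambda$.

Eulerian polynomials have only real zeros, so for $k\ge1$ the count $D$ is distributed as a sum of $k-1$ independent Bernoulli variables [18]. Its variance is $(k+1)/12$ for $k\ge2$. The central limit theorem, or Chebyshev's inequality when $\lambda=0$, gives
$$kX_k/N\Rightarrow\xi\sim\mathcal N(0,\lambda/12).$$
Expanding the logarithm gives
$$\log\Lambda_k=\frac{kX_k}N-\frac{k^3-k}{24N^2}-\frac{kX_k^2}{2N^2}+O\Big(\frac{k^4}{N^3}\Big).$$
The last two terms vanish in probability. The same expansion holds for $\Lambda_k^{\rm rev}$ with $-X_k$. Thus
$$(\Lambda_k,\Lambda_k^{\rm rev})\Rightarrow\big(e^{\xi-\lambda/24},\,e^{-\xi-\lambda/24}\big).$$
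Hoeffding's lemma and (D5) give
$$\mathbb E\Lambda_k^q\le e^{q^2k^3/(8N^2)},\qquad q>0. \tag{D6}$$
This supplies uniform integrability, so
$$\mathbb E\Lambda_k^2\to e^{\lambda/12},\qquad\mathbb E[\Lambda_k\Lambda_k^{\rm rev}]\to e^{-\lambda/12}.$$

It remains to average over $\mathsf k$. In the numerator, bounded convergence applies by (D5). In the denominator, it applies on $k\le C_0N^{2/3}$ by (D6), for any fixed $C_0>a$.

For larger $k$, (D2) and $\mathbb E\Lambda_k=1$ give $\mathbb E\Lambda_k^2\le(1+k/N)^k$. Since $a_N\le aN^{2/3}$,
$$m_k\,\mathbb E\Lambda_k^2\le\Big[e^2\Big(\frac{a_N^2}{k^2}+\frac{a_N^2}{kN}\Big)\Big]^k\le\Big[e^2a^2\big(C_0^{-2}+C_0^{-1}\big)\Big]^k\le2^{-k}$$
once $C_0$ is large. Because $\sum_jm_j\ge1$, these terms contribute nothing in the limit. The ratio (D3) therefore tends to $e^{-\lambda/6}$. ∎
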